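\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\LC}{\mathcal{L}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Fractional forward-backward systems on compact Riemannian manifolds: a sharp condition for global solvability and blow-up caused by memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
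We determine when the fractional forward-backward systems of McKean-Vlasov and Hamilton-Jacobi-Bellman equations on a closed Riemannian manifold, solved by Kolokoltsov and Troeva for short times, have mild solutions on every time interval. For a nonnegative initial function in $W^{1,1}$, this is so for all Lipschitz coefficients if and only if an explicit integral, which measures the concentration of that function, diverges. The condition is sufficient for initial functions of any sign. It holds for every such function exactly when the dimension is at most two, whereas the system without memory is globally solvable in all dimensions. The results cover Caputo derivatives of all orders in $(0,1)$ and a wide class of other memory kernels. For weak interactions, under uniform growth bounds and an integrability condition on the initial function, we also prove uniqueness with a threshold independent of the horizon and of the kernel.
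\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 35R11, 35Q89, 35B44, 58J35
\smallskip\par\noindent
{\bf Key words}: fractional forward-backward systems on manifolds, McKean-Vlasov-type equations, global mild solutions, blow-up, generalized Caputo-Dzherbashyan derivative, subordinators

\section{Introduction}

We find the condition under which the restriction to short time intervals can be removed from the existence theory of fractional forward-backward systems on compact manifolds. This restriction is not an artefact of the contraction principle. The memory of a fractional equation keeps a singularity of the initial function alive at all positive times, and a nonlinear drift can use it to destroy the solution. For nonnegative initial functions we identify exactly the singularities for which this can happen.

Our starting point is the paper \cite{KT} of Kolokoltsov and Troeva. Its final result, Theorem 10.1, states that the system below, with Lipschitz coefficients and Caputo derivatives, has a unique solution if $T$ is small enough.

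Let $M$ be a compact connected Riemannian manifold of dimension $N$ without boundary, with volume measure $v$ and Laplace-Beltrami operator $\De$. The system consists of a forward McKean-Vlasov-type equation and a backward Hamilton-Jacobi-Bellman (HJB) equation on $[0,T]\times M$:
\begin{equation}
\label{sys}
\left\{
\begin{aligned}
& D_{0+*} g=\De g+\big(h(t,x,g(t),u(t,x,\nabla f)),\nabla g\big), && g(0)=Y\in W_1(M),\\
& D_{T-*} f=\De f+H(t,x,\nabla f,g(.)), && f(T)=Z\in C^1(M).
\end{aligned}
\right.
\end{equation}
Here $W_1(M)$ is the Sobolev space $W^{1,1}(M)$, and the vector field $h$ depends on $g(t)$ as an element of $L_1(M)$. As in \cite{KT}, the forward equation is not in divergence form. Hence $\|g(t)\|_{L_1}$ is not conserved, and the drift may grow linearly with this norm. The time derivative is
\begin{equation}
\label{der}
D_{0+*}g(t)=\kappa\, \dot g(t)+\int_0^\infty \big[g(t)-g((t-z)_+)\big]\nu(dz),
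\end{equation}
where $\kappa\ge 0$ and $\nu$ are the drift and the L\'evy measure of a subordinator with an absolutely continuous potential measure. The operator $D_{T-*}$ is obtained from it by the reflection $t\mapsto T-t$. The Caputo-Dzherbashyan (CD) derivative of order $\be\in(0,1)$ used in \cite{KT} corresponds to $\kappa=0$, $\nu(dz)=z^{-1-\be}dz/|\Ga(-\be)|$. The case $\nu=0$ is that of classical equations.

\begin{remark}
For $\kappa=1$, $\nu=0$ one has $D_{T-*}=-d/dt$. For this reason we write $+\De$ in the backward equation, where \cite{KT} prints $-\De$. With our sign the backward problem is the time reversal of a forward one, which is how it is treated in \cite{KT}.
\end{remark}

Let $O(z,r)$ denote a geodesic ball and put
\[
\mu_Y(r)=\sup_{z\in M}\int_{O(z,r)}|Y|\,dv .
\]
Our main result is Theorem \ref{thmain}. For the CD derivative of order $\be$ and $Y\ge0$ it says that {\it system \eqref{sys} has a mild solution for all $T$, all $Z$ and all coefficients satisfying the Lipschitz conditions of \cite{KT} if and only if}
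\begin{equation}
\label{critCD}
\int_0^1\left(\frac{r^{N-1}}{\mu_Y(r)}\right)^{1/\be}\frac{dr}{r}=\infty .
\end{equation}
Sufficiency holds for $Y$ of any sign and for continuous coefficients of linear growth. Necessity is proved by constructing a time-dependent $h$ for which $\|g(t)\|_{L_1}$ blows up. The criterion has the following consequences.

(a) Under the hypotheses of Theorem 10.1 of \cite{KT} alone, solutions always exist for all $T$ if $N\le2$. This statement is false on every $M$ of dimension $N\ge3$.

(b) In any dimension it is enough that $Y\in W_1(M)\cap L_N(M)$. For $N\ge 3$ the exponent $N$ cannot be lowered, and a singularity $r^{-1}|\log r|^{\si}$, with $r$ the distance to a point, satisfies \eqref{critCD} exactly when $\si\le\be$.

(c) The obstruction is caused by memory. It is present for $N\ge3$ whenever $\nu\ne0$, while for $\nu=0$ no condition on $Y\in W_1(M)$ is needed.

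Uniqueness cannot be kept in this generality (Remark \ref{remnonun}). Theorem \ref{thuniq} shows that for $Y\in L_N(M)$ it holds on all intervals at once, provided that the coefficients obey growth bounds uniform in time and the interaction constants are below a threshold that depends neither on $T$ nor on the derivative \eqref{der}.

The paper is organized as follows. Sections \ref{secsub} and \ref{secmild} contain preliminaries on subordinators and on linear equations. In Section \ref{secapriori} we prove the key a priori estimate in an abstract Banach setting, and in Section \ref{secfb} we deduce global existence for abstract forward-backward systems. The latter result requires compact semigroups, so it does not cover the systems on $\R^d$ considered in \cite{KT}. Section \ref{secdrift} gives matching upper and lower bounds for diffusions with a large drift on $M$. Section \ref{secblow} constructs the blow-up, and Section \ref{secman} contains the main theorems. All solutions are understood in the mild sense.

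Let us indicate the closest earlier work. Global existence without uniqueness for classical forward-backward systems was obtained in \cite{KY}, and \cite{KT} remarks that this result can be put in abstract form. Classical solutions of the uncoupled fractional equations are studied in \cite{KT2,CG}. Time-fractional mean-field games on an arbitrary interval, including uniqueness under monotonicity, are treated in \cite{CDM,TC}. There the forward equation conserves mass, so the difficulty considered here does not arise. For classical mean-field games, non-uniqueness and uniqueness for small data are discussed in \cite{BF}, and smallness conditions uniform in the horizon appear in \cite{CP}. Blow-up of moments for McKean-Vlasov diffusions is studied in \cite{HLS}, and blow-up induced by memory in delay equations in \cite{Ich}.

Our basic tool is the chronological Feynman-Kac formula of Kolokoltsov \cite{KoFK}. The limited smoothing of subdiffusion equations is well known, see \cite{KSVZ}. Integrals of the shape \eqref{critCD} occur in the Osgood-type test for scalar Volterra equations and fractional ODEs \cite{Myd,FLLX}, where they involve a given superlinear source term. Our forward equation has no source term and obeys the maximum principle. What we show is that the concentration of the initial function plays the role of such a term, in the upper and in the lower bounds.

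\section{Preliminaries on subordinators}
\label{secsub}

Throughout the paper $S_s$, $s\ge0$, is a nonzero subordinator with $S_0=0$ and
\[
\E e^{-\la S_s}=e^{-s\phi(\la)},\qquad \phi(\la)=\kappa\la+\int_0^\infty(1-e^{-\la z})\,\nu(dz).
\]
We always assume that its potential measure $\int_0^\infty \PP(S_s\in dz)\,ds$ is absolutely continuous. This is so if $\kappa>0$ (\cite{Ber}, Chapter III), and also if $\nu$ is infinite and absolutely continuous (\cite{Sato}, Theorem 27.7). Thus classical, CD, tempered and mixed-order derivatives are included.

The assumption excludes compound Poisson processes. Hence $S$ is strictly increasing, and $\phi$ is an increasing concave bijection of $(0,\infty)$. The passage time $\tau_t=\inf\{s:S_s\ge t\}$ is continuous in $t$, and $\{s<\tau_t\}=\{S_s<t\}$. Put
\[
w(t)=1/\phi(1/t),\qquad \Psi=w^{-1}\quad\text{(the inverse function)}.
\]
For the CD derivative, $w(t)=t^\be$ and $\Psi(x)=x^{1/\be}$. Concavity of $\phi$ gives
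\begin{equation}
\label{Psi}
\Psi(\theta x)\le\theta\,\Psi(x),\qquad 0<\theta\le1 .
\end{equation}
We shall need the following standard facts.

\begin{theorem}
\label{thsub}
Let $t>0$.

(i) For any finite stopping time $\si$, $\PP(S_\si\ge t)\le 2\E\si/w(t)$.

(ii) All exponential moments of $\tau_t$ are finite, and $w(t)/2\le\E\tau_t\le3w(t)$. The expected time spent by $S$ in an interval of length $t$ is at most $3w(t)$.

(iii) For any nonnegative continuous adapted process $X$,
\[
\E X_{\tau_t}\ge\nu((t,\infty))\,\E\int_0^{\tau_t}X_s\,ds .
\]
\end{theorem}

\begin{proof}
(i) By Dynkin's formula,
\[
\E(1-e^{-\la S_\si})=\phi(\la)\,\E\int_0^\si e^{-\la S_s}ds\le\phi(\la)\,\E\si .
\]
Take $\la=1/t$ and use $1-e^{-1}>1/2$.

(ii) For all $\la>0$ we have $\PP(\tau_t>s)\le e^{\la t-s\phi(\la)}$. This gives the exponential moments and, with $\la=1/t$, the upper bound. The lower bound is (i) with $\si=\tau_t$. The last claim follows from the strong Markov property at the passage over the left end of the interval.

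(iii) A jump of size greater than $t$ at a time $s\le\tau_t$ forces $s=\tau_t$. Thus $X_{\tau_t}\ge\sum_{0<s\le\tau_t}X_s\one(S_s-S_{s-}>t)$, and the compensation formula applies.
\end{proof}

\section{Preliminaries on mild solutions and propagators}
\label{secmild}

The letters $C,c$ denote positive constants that may change from line to line. We use the following variant of the setting of \cite{KT}.

Conditions (A):

(i) $B_1\subset B$ are Banach spaces with norms $\|.\|_1\ge\|.\|$. The semigroup $e^{sA}$ is strongly continuous in both of them, and $\|e^{sA}\|_{B\to B_1}\le Cs^{-\om}$ for $s\in(0,1]$ with some $\om\in(0,1)$.

(ii) The operators $e^{sA}$, $s>0$, are compact in $B$.

(iii) $\VC\subset\LC(B_1,B)$ is a Banach space (of drifts) with a norm $|V|\ge\|V\|_{B_1\to B}$.

By (i), $\|e^{sA}\|_{B\to B_1}\le k(s):=Cs^{-\om}e^{ms}$ for all $s>0$, with suitable $C,m$. For $Y\in B_1$ and $F\in C([0,T],B)$ put
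\[
(\EC Y)(t)=\E\, e^{\tau_tA}Y,\qquad (\GC F)(t)=\E\int_0^{\tau_t}e^{sA}F(t-S_s)\,ds .
\]
A {\it mild solution} of $D_{0+*}b=Ab+F$, $b(0)=Y$, where $F$ may depend on $b$, is a curve $b\in C([0,T],B_1)$ such that $b=\EC Y+\GC F$. Backward problems are reduced to this one by time reversal. In the CD case $S_s$ has the law of $s^{1/\be}S_1$, and Zolotarev's formula for the Mittag-Leffler function $E_\be$ gives
\[
(\EC Y)(t)=E_\be(At^\be)Y,\qquad (\GC F)(t)=\be\int_0^tz^{\be-1}E_\be'(Az^\be)F(t-z)\,dz .
\]
So our mild solutions are those of \cite{KT}.

For a bounded c\`adl\`ag curve $q:[0,\infty)\to\VC$ and $r\le s$ define $P^q_{r,s}=\sum_{n\ge0}P^{(n)}_{r,s}$, where
\begin{equation}
\label{dyson}
P^{(0)}_{r,s}=e^{(s-r)A},\qquad P^{(n+1)}_{r,s}=\int_r^se^{(\rho-r)A}q(\rho)P^{(n)}_{\rho,s}\,d\rho .
\end{equation}
This is the usual perturbation series for the backward propagator of $A+q$. If $|q|\le K$, then $\|P^{(n)}_{r,s}\|_{B\to B_1}\le K^nk^{*(n+1)}(s-r)$, and similarly in the other operator norms. Hence the series converges absolutely, and
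\begin{equation}
\label{Pbounds}
\|P^q_{r,s}\|_{B\to B}+\|P^q_{r,s}\|_{B_1\to B_1}+(s-r)^\om\|P^q_{r,s}\|_{B\to B_1}\le C_Ke^{C_K(s-r)} .
\end{equation}
The family $P^q$ is strongly continuous and satisfies $P^q_{r,\rho}P^q_{\rho,s}=P^q_{r,s}$. The operator $P^q_{r,s}$ depends only on the restriction of $q$ to $(r,s)$, and it does so continuously in the uniform norm.

Part (iii) of the next theorem is a version of the formula of \cite{KoFK}. We prove it in the form that we need.

\begin{theorem}
\label{thlin}
Let conditions (A) hold.

(i) The operator $\EC:B_1\to C([0,T],B_1)$ is bounded, and the operator $\GC:C([0,T],B)\to C([0,T],B_1)$ is compact.

(ii) If $b=\EC Y+\GC F$ and $\|F(t)\|\le K\|b(t)\|_1+R$ on $[0,T']$, where $T'\le T$, then $\|b(t)\|_1\le C(K,T)(\|Y\|_1+R)$ on $[0,T']$.

(iii) For $V\in C([0,T],\VC)$, $F\in C([0,T],B)$ and $Y\in B_1$, the problem
\begin{equation}
\label{lin}
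D_{0+*}b=Ab+V(t)b+F(t),\qquad b(0)=Y,
\end{equation}
has a unique mild solution. With the random curve $q(s)=V((t-S_s)_+)$, it is given by
\begin{equation}
\label{FK}
b(t)=\E\Big[P^q_{0,\tau_t}Y+\int_0^{\tau_t}P^q_{0,s}F(t-S_s)\,ds\Big].
\end{equation}
\end{theorem}

\begin{proof}
(i) The claim on $\EC$ follows from the continuity of $\tau_t$, its exponential moments and dominated convergence.

A compact semigroup is norm continuous for $s>0$. Writing $e^{sA}=e^{\ep A}e^{(s-\ep)A}$, we see that for $s>0$ the operator $e^{sA}:B\to B_1$ is compact and depends norm continuously on $s$. Also $\int_0^\infty k(s)\PP(\tau_T>s)\,ds<\infty$. Therefore $\GC F(t)$ is approximated in $B_1$, uniformly in $t$ and in $F$ from the unit ball, by finite sums
\[
\sum_je^{s_jA}\int_0^tF(t-z)\,\pi_j(dz),\qquad \pi_j(dz)=\int_{I_j}\PP(S_s\in dz)\,ds,
\]
where $I_j\subset(0,\infty)$ are bounded intervals and $s_j\in I_j$. Each $\pi_j$ has an integrable density, so the convolutions are bounded and equicontinuous in $B$. By the Arzel\`a-Ascoli theorem these sums define compact operators into $C([0,T],B_1)$, and so does their limit.

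(ii) For $\la>0$,
\[
e^{-\la t}\|\GC F(t)\|_1\le\sup_{z\le t}e^{-\la z}\|F(z)\|\int_0^\infty k(s)e^{-s\phi(\la)}ds .
\]
The integral tends to zero as $\la\to\infty$. It suffices to make it less than $1/(2K)$.

(iii) By the same estimate, $b\mapsto\GC(Vb)$ is a contraction in a weighted norm. So the unique solution is $b=\sum_nb_n$, where $b_0=\EC Y+\GC F$ and $b_{n+1}=\GC(Vb_n)$. We claim that $b_n$ is given by \eqref{FK} with $P^{(n)}$ in place of $P^q$. This is clear for $n=0$. By \eqref{dyson}, the expression with $P^{(n+1)}$ equals
\[
\E\int_0^{\tau_t}e^{\rho A}V(t-S_\rho)\Big[P^{(n)}_{\rho,\tau_t}Y+\int_\rho^{\tau_t}P^{(n)}_{\rho,s}F(t-S_s)\,ds\Big]d\rho .
\]
On $\{\rho<\tau_t\}$ the conditional expectation of the square bracket, given the path up to time $\rho$, is $b_n(t-S_\rho)$, by the Markov property and the induction hypothesis. This proves the claim. Summation under the expectation is justified by the exponential bounds for the series and by Theorem \ref{thsub}(ii).
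\end{proof}

\section{A priori bounds for abstract fractional McKean-Vlasov equations}
\label{secapriori}

We call a continuous nondecreasing function $\Phi:[1,\infty)\to(0,\infty)$ of at most polynomial growth a {\it majorant} of $Y\in B_1$ if there is $\al>0$ such that, for all $K\ge1$, $s\ge0$ and all bounded c\`adl\`ag $q$,
\begin{equation}
\label{maj}
\|P^q_{0,s}Y\|\le\Phi(K)\quad\text{whenever }\ |q(r)|\le K\ \text{ for }\ (s-K^{-\al})_+\le r<s .
\end{equation}
It is essential that the size of $q$ is restricted only on the last stretch of time. In applications the earlier part is controlled by the maximum principle.

\begin{theorem}
\label{thapriori}
Let conditions (A) hold, let $\Phi$ be a majorant of $Y\in B_1$, and let $L\ge1$, $T>0$. Consider all pairs $(V,b)$ such that $V\in C([0,T],\VC)$, $b$ solves \eqref{lin} with $F=0$, and
\[
|V(t)|\le L(1+\|b(t)\|),\qquad t\in[0,T].
\]

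(i) If $L(1+\Phi(K))<K$ for some $K$, then $\|b(t)\|\le K$ on $[0,T]$.

(ii) Suppose that either $\nu=0$ or
\begin{equation}
\label{osg}
\int_1^\infty\Psi\Big(\frac{\ep K}{\Phi(K)}\Big)\frac{dK}{K}=\infty\quad\text{for every }\ep>0 .
\end{equation}
Then $\sup_{t\le T}\|b(t)\|_1$ is bounded by a constant independent of the pair $(V,b)$.
\end{theorem}

\begin{proof}
Put $y(t)=L(1+\|b(t)\|)$. If a level $K>y(0)$ is reached by $y$, let $t(K)$ be the first time when this happens. Then $|V|\le K$ on $[0,t(K)]$, so \eqref{FK} and \eqref{maj} give $K\le L(1+\Phi(K))$. Since $\Phi\ge\|Y\|$, a level $K$ as in (i) exceeds $y(0)$ and is never reached. This proves (i).

For (ii) it is enough to bound $y$, by Theorem \ref{thlin}(ii). By (i) we may assume that $\Phi$ is unbounded. All constants below are independent of $(V,b)$.

{\it Step 1: small times.} Let $\bar K=L(2+\sup_{t\le T}\|\EC Y(t)\|)$. We may assume that this level is reached. On $[0,t(\bar K)]$ we have $\|Vb\|\le C$ by Theorem \ref{thlin}(ii). Hence at $t=t(\bar K)$
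\[
1\le\|\GC(Vb)(t)\|\le C\,\E\int_0^{\tau_t}k(s)\,ds .
\]
The right-hand side tends to zero with $t$. So $t(\bar K)\ge\bar t$ for a constant $\bar t>0$.

If $\nu=0$, then $S_s=\kappa s$. Choose $K\ge\bar K$ with $\kappa K^{-\al}\le\bar t$. For $(\tau_t-K^{-\al})_+\le r<\tau_t$ we have $t-S_r\le\bar t$, so $|q(r)|\le K$ in \eqref{FK}. Thus $\|b(t)\|\le\Phi(K)$ for all $t$, as required. From now on we assume \eqref{osg}.

{\it Step 2: an inequality between the passage times.} Let $K_j$ be the largest solution of $\Phi(K)=2^j$. Fix $j_0\ge0$ so large that $K_{j_0}$ is defined and $K_{j_0}\ge\bar K$. By the polynomial growth of $\Phi$, we have $K_j^{-\al}\le C2^{-\gamma j}$ with some $\gamma\in(0,1/2]$. Suppose that the level $K_J$ is reached, and put $t_j=t(K_j)$ for $j_0\le j\le J$.

Fix $j\in(j_0,J]$. Use \eqref{FK} at $t=t_j$ and put $X=\|P^q_{0,\tau_t}Y\|$. Since $|q|\le K_j$, we have $X\le2^j$. For $j_0\le i<j$ consider the stopping time
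\[
\si=\tau_{t_j-t_i}+K_i^{-\al}.
\]
If $S_\si<t_j$, then $\si<\tau_{t_j}$. In this case every $r\ge\tau_{t_j}-K_i^{-\al}$ satisfies $S_r\ge t_j-t_i$, and so $|q(r)|\le K_i$. Then $X\le2^i$ by \eqref{maj}. Consequently, by Theorem \ref{thsub},
\[
\PP(X>2^i)\le\PP(S_\si\ge t_j)\le\frac{2}{w(\bar t)}\big(3w(t_j-t_i)+K_i^{-\al}\big).
\]
Now $K_j\le L(1+\E X)$ and $\E X\le2^{j_0}+\sum_{i=j_0}^{j-1}2^i\,\PP(X>2^i)$. Therefore
\begin{align*}
2^{-j}K_j&\le C\Big(2^{-\gamma j}+\sum_{i=j_0}^{j-1}2^{i-j}w(t_j-t_i)\Big)\\
&\le C_*\max\Big\{2^{-\gamma j},\ \max_{j_0\le i<j}2^{(i-j)/2}w(t_j-t_i)\Big\},
\end{align*}
where $C_*$ does not depend on $j$ or $J$. Applying $\Psi$ and \eqref{Psi}, we obtain
\begin{equation}
\label{key}
\Psi\Big(\frac{K_j}{C_*2^j}\Big)\le2^{-\gamma j}\Psi(1)+\sum_{i=j_0}^{j-1}2^{(i-j)/2}(t_j-t_i).
\end{equation}

{\it Step 3: summation.} For fixed $l\ge1$, the sum of $t_j-t_{j-l}$ over $j_0+l\le j\le J$ is at most $lT$. So the sum of the right-hand sides of \eqref{key} is at most
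\[
C_{**}=\Psi(1)\sum_{j\ge0}2^{-\gamma j}+T\sum_{l\ge1}l\,2^{-l/2}.
\]
For $K\in[K_{j-1},K_j]$ we have $\Phi(K)\ge2^{j-1}$, and \eqref{Psi} gives
\[
\Psi\Big(\frac{K}{2C_*\Phi(K)}\Big)\le\frac{K}{K_j}\,\Psi\Big(\frac{K_j}{C_*2^j}\Big).
\]
Integrating against $dK/K$ and summing over $j$, we get
\[
\int_{K_{j_0}}^{K_J}\Psi\Big(\frac{K}{2C_*\Phi(K)}\Big)\frac{dK}{K}\le C_{**}.
\]
By \eqref{osg} with $\ep=1/(2C_*)$, this bounds $J$, and hence $y$.
\end{proof}

\section{Abstract forward-backward systems on arbitrary intervals}
\label{secfb}

Consider on $[0,T]$ the system
\begin{equation}
\label{abssys}
\left\{
\begin{aligned}
& D_{0+*}b(t)=Ab(t)+H(t,b(t),f(t)), && b(0)=Y\in B_1,\\
& D_{T-*}f(t)=A^bf(t)+H^b(t,f(t),b(.)), && f(T)=Z\in B_{1b}.
\end{aligned}
\right.
\end{equation}
The gradients and the control, which are displayed as separate arguments in \cite{KT}, are included here in $H$ and $H^b$.

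Conditions (FB):

(i) Conditions (A) hold, and $A^b$ satisfies (A)(i) and (A)(ii) in a pair $B_{1b}\subset B_b$ with norms $\|.\|_{1b}$, $\|.\|_b$.

(ii) The mappings
\[
H:[0,T]\times B_1\times B_{1b}\to B,\qquad H^b:[0,T]\times B_{1b}\times C([0,T],B)\to B_b
\]
are continuous. For each $R$ there is $C_R$ such that $\|H^b(t,f,b(.))\|_b\le C_R(1+\|f\|_{1b})$ whenever $\sup_t\|b(t)\|\le R$.

\begin{theorem}
\label{thabs}
Let $T>0$ be arbitrary and let conditions (FB) hold. Assume one of the following.

(a) $\|H(t,b,f)\|\le L(1+\|b\|_1)$.

(b) $H(t,b,f)=V(t,b,f)b$, where $V$ is a continuous mapping into $\VC$ with $|V(t,b,f)|\le L(1+\|b\|)$. Moreover, $Y$ has a majorant $\Phi$, and either $\nu=0$ or \eqref{osg} holds.

Then \eqref{abssys} has a mild solution for every $Z\in B_{1b}$.
\end{theorem}

\begin{proof}
In the space $C([0,T],B_1)\times C([0,T],B_{1b})$ the mild form of \eqref{abssys} reads $\xi=\xi_0+\mathcal K(\xi)$. Here $\xi=(b,f)$, $\xi_0$ consists of the two terms containing $Y$ and $Z$, and $\mathcal K$ consists of the two integral terms. The substitution operators defined by $H$ and $H^b$ are continuous and bounded on bounded sets. By Theorem \ref{thlin}(i), $\mathcal K$ is continuous and takes bounded sets to relatively compact ones. By the Leray-Schauder theorem (\cite{GT}, Theorem 11.3), a solution exists if the solutions of $\xi=\xi_0+\theta\mathcal K(\xi)$, $\theta\in[0,1]$, form a bounded set.

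For such solutions the component $b$ is bounded. In case (a) this follows from Theorem \ref{thlin}(ii). In case (b) it follows from Theorem \ref{thapriori}(ii), applied to the drift $\theta V(t,b(t),f(t))$. Then (FB)(ii) and Theorem \ref{thlin}(ii) bound $f$.
\end{proof}

\begin{remark}
Case (a) covers the linear growth assumed in Theorems 6.1 and 7.1 of \cite{KT}, and its proof is routine. The nonlinearity in \eqref{sys} is quadratic in $g$, so it requires case (b).
\end{remark}

\section{Diffusions with a large drift on manifolds}
\label{secdrift}

From now on $A=\De$, and $\VC$ is the space of continuous vector fields with the uniform norm, acting by $F\mapsto(V,\nabla F)$. Let $d$ be the Riemannian distance and $p_s(x,y)$ the heat kernel of $M$. We use the Gaussian estimates \cite{LY,Dav}
\begin{equation}
\label{gauss}
p_s\ge C^{-1}s^{-N/2}e^{-Cd^2/s},\qquad p_s+\sqrt s\,|\nabla_xp_s|\le Cs^{-N/2}e^{-d^2/(Cs)}.
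\end{equation}
The first holds for all $s>0$ and the second for $s\le1$. They imply that, with some $a\ge1$,
\begin{equation}
\label{dom}
p_s+\sqrt s\,|\nabla_xp_s|\le Cp_{as},\qquad s\le1 .
\end{equation}

Conditions (A) hold for both pairs $W_1(M)\subset L_1(M)$ and $C^1(M)\subset C(M)$, with $\om=1/2$ (compare Section 9 of \cite{KT}). Indeed, smoothing follows from \eqref{dom}, and compactness from the smoothness of $p_s$. Strong continuity in the smaller spaces follows from the density of smooth functions and the bound $|\nabla e^{s\De}F|\le e^{Cs}e^{s\De}|\nabla F|$, which holds because the Ricci curvature is bounded below \cite{BGL}. The propagators constructed in the two pairs agree on $C(M)$.

For $Y\in L_1(M)$ and $K\ge1$ put
\[
\Phi_Y(K)=\big\|e^{K^{-2}\De}|Y|\big\|_\infty .
\]
This function is continuous and nondecreasing. Covering $M$ by balls of radius $1/K$ with bounded overlap and using \eqref{gauss}, we get
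\begin{equation}
\label{equiv}
cK^N\mu_Y(1/K)\le\Phi_Y(K)\le CK^N\mu_Y(1/K).
\end{equation}
In particular,
\begin{equation}
\label{doub}
\Phi_Y(2K)\le C\Phi_Y(K),\qquad c\|Y\|_{L_1}\le\Phi_Y(K)\le CK^N\|Y\|_{L_1}.
\end{equation}

\begin{theorem}
\label{thprop}
(i) The operators $P^q_{r,s}$ preserve positivity and constants.

(ii) For $0\ne Y\in W_1(M)$, the function $C\Phi_Y$ is a majorant of $Y$ in the pair $W_1(M)\subset L_1(M)$, with $\al=2$ and with $C$ depending only on $M$.

(iii) For each $\rho\ge1$ there are $\theta,c>0$, depending only on $M$ and $\rho$, such that for $K\ge1$, $|q|\le K$ and $F\ge0$
\[
P^q_{r,r+\theta K^{-2}}F(x)\ge cK^N\int_{O(x,\rho/K)}F\,dv .
\]

(iv) If $|q|\le K$, then with $C,c$ depending only on $M$ and $K$,
\begin{gather*}
\|P^q_{0,s}F\|_{L_1}\le C\|F\|_{L_1},\qquad \|\nabla P^q_{0,s}F\|_{L_1}\le Ce^{-cs}\|F\|_{W_1},\\
\|\nabla P^q_{0,s}F\|_\infty\le Ce^{-cs}\min\big(\|F\|_{C^1},\,s^{-1/2}\|F\|_\infty\big).
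\end{gather*}
\end{theorem}

\begin{proof}
(i) If $q$ is a step function whose values are smooth fields, then $P^q_{r,s}$ is a product of transition operators of diffusions. A general $q$ is a uniform limit of such step functions on $[r,s]$.

(ii) Let $s\le K^{-2}$ and $|q|\le K$ on $(r,r+s)$. By \eqref{dyson}, \eqref{dom} and the semigroup property,
\[
|P^{(n)}_{r,r+s}F|\le C\,\frac{(CK\sqrt{\pi s})^n}{\Ga(1+n/2)}\,e^{as\De}|F| .
\]
Summing over $n\ge1$ gives the pointwise estimate
\begin{equation}
\label{short}
|P^q_{r,r+s}F-e^{s\De}F|\le CK\sqrt s\;e^{as\De}|F| .
\end{equation}
Now let $q$ and $s$ be as in \eqref{maj} with $\al=2$. If $s\le K^{-2}$, then \eqref{short} and \eqref{doub} give $\|P^q_{0,s}Y\|_{L_1}\le C\|Y\|_{L_1}\le C\Phi_Y(K)$. If $s>K^{-2}$, then $\|P^q_{s-K^{-2},s}Y\|_\infty\le C\Phi_Y(K)$ by \eqref{short}. By (i), the remaining factor $P^q_{0,s-K^{-2}}$ does not increase the uniform norm.

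(iii) Let $s=\theta_0K^{-2}$, with $\theta_0$ small and depending only on $M$. By \eqref{short}, the operator $P^q_{r,r+s}$ has a bounded kernel, and this kernel is at least $p_s-C\sqrt{\theta_0}\,p_{as}$. By \eqref{gauss}, it is therefore at least $cs^{-N/2}$ where $d\le\sqrt s$. By (i), it is nonnegative everywhere.

Let $n=\lceil3\rho/\sqrt{\theta_0}\rceil$. If $d(x,y)\le\rho/K$, divide a shortest geodesic from $x$ to $y$ into $n$ equal parts. In the composition of $n$ consecutive kernels, restrict the integration to the balls of radius $\sqrt s/3$ around the division points. These balls have volume at least $cs^{N/2}$. So the kernel of $P^q_{r,r+ns}$ at $(x,y)$ is at least $c^ns^{-N/2}$, and we take $\theta=n\theta_0$.

(iv) We may assume that $K\ge1$. The first bound follows from the proof of (ii) and from \eqref{doub}. For $s\le2$ the gradient bounds follow from \eqref{Pbounds}.

By (iii) with $\rho=K(1+\operatorname{diam}M)$, the kernels over a fixed time step are bounded below by a positive constant. By Doeblin's argument, each such step reduces the oscillation of a bounded function by a fixed factor. Also $\|P^q_{s-1,s}F\|_\infty\le C\|F\|_{L_1}$, as in (ii). Hence for $s\ge2$ the function $P^q_{1,s}F$ differs from a constant by at most $Ce^{-cs}\|F\|_{L_1}$. It remains to apply the smoothing bound \eqref{Pbounds} for $P^q_{0,1}$ to this difference, and to decrease $c$.
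\end{proof}

The next result shows that the majorant $\Phi_Y$ is attained, up to a constant factor, from every starting point and after a short time.

\begin{theorem}
\label{thtrap}
There are $c_1,C_1>0$, depending only on $M$, with the following property. For each $0\le Y\in L_1(M)$ and $K\ge C_1$ there is a smooth vector field $V$ with $|V|\le C_1K$ such that the operator $A_V=\De+(V,\nabla)$ satisfies
\begin{equation}
\label{trap}
\int_0^se^{rA_V}Y\,dr\ge c_1\Phi_Y(K)\,(s-C_1/K)\quad\text{on }M,\quad\text{for all }s\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{equiv}, there is a point $z$ with $K^N\int_{O(z,1/K)}Y\,dv\ge c\,\Phi_Y(K)$. Take a smooth $\eta$ with $\one_{O(z,1/(2K))}\le\eta\le\one_{O(z,1/K)}$, and put
\[
\psi=K^2\int_0^\infty e^{-K^2s}e^{s\De}\eta\,ds,\qquad V=\nabla\log\psi .
\]
The function $\psi$ is smooth and positive, and $\De\psi=K^2(\psi-\eta)$. By \eqref{gauss}, $|\nabla\psi|\le CK$ on $M$ and $\psi\ge c$ on $O(z,2/K)$.

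If $x\notin O(z,2/K)$, then $\De\psi=K^2\psi$ in $O(x,1/K)$. Take $1/K$ less than half the injectivity radius. In normal coordinates at $x$, dilated by $K$, this is a uniformly elliptic equation in the unit ball, whose coefficients have smooth bounds independent of $x$ and $K$. Harnack's inequality and the interior gradient estimate \cite{GT} give $|\nabla\psi(x)|\le CK\psi(x)$. Thus $|V|\le C_2K$ on all of $M$, with some $C_2\ge1$, and the oscillation of $\log\psi$ is at most $CK$.

Since $A_V\log\psi=\De\psi/\psi=K^2(1-\eta/\psi)$, we obtain
\begin{equation}
\label{occ}
\int_0^se^{rA_V}(\eta/\psi)\,dr=s-K^{-2}\big(e^{sA_V}\log\psi-\log\psi\big)\ge s-C/K .
\end{equation}
Apply Theorem \ref{thprop}(iii) with $C_2K$ in place of $K$ and with $\rho=2C_2$. It gives a time $s_0\le CK^{-2}$ such that
\[
e^{s_0A_V}Y\ge c\,\Phi_Y(K)\one_{O(z,1/K)}\ge c'\,\Phi_Y(K)\,\eta/\psi .
\]
For $s\ge s_0$, this and \eqref{occ} with $s-s_0$ in place of $s$ prove \eqref{trap}. For $s<s_0$ the right-hand side of \eqref{trap} is nonpositive, if $C_1$ is large enough.
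\end{proof}

\section{Blow-up for fractional McKean-Vlasov equations on manifolds}
\label{secblow}

By \eqref{equiv}, condition \eqref{osg} for $\Phi_Y$, or for any constant multiple of it, is equivalent to
\begin{equation}
\label{crit}
\int_0^1\Psi\Big(\frac{\ep\,r^{N-1}}{\mu_Y(r)}\Big)\frac{dr}{r}=\infty\quad\text{for every }\ep>0 .
\end{equation}
We regard it as satisfied for $Y=0$. For the CD derivative it is condition \eqref{critCD}.

\begin{theorem}
\label{thblow}
Let $\nu\ne0$, and let $0\le Y\in W_1(M)$ violate \eqref{crit}. Then for each $T_1>0$ there are $t_*\in(0,T_1)$ and a continuous vector field $h(t,x,g)$ on $[0,\infty)\times M\times L_1(M)$ with the following properties. It depends on $g$ only through $\int g\,dv$ and is Lipschitz in $g$ uniformly in $(t,x)$. The problem
\begin{equation}
\label{MV}
D_{0+*}g=\De g+(h(t,x,g(t)),\nabla g),\qquad g(0)=Y,
\end{equation}
has a unique mild solution on each interval $[0,T]$ with $T<t_*$, and $\|g(t)\|_{L_1}\to\infty$ as $t\uparrow t_*$.
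\end{theorem}

\begin{proof}
We first construct a linear equation whose solution grows at least as fast as its drift. Then we write this drift as a Lipschitz function of the solution. Decreasing $T_1$, we may assume that $\bar\nu=\nu((T_1,\infty))>0$.

{\it Step 1: the drift.} Let $\Phi_n=\Phi_Y(2^n)$, and let $V_n$ be the field of Theorem \ref{thtrap} for $K=2^n$. Fix $\ep$ for which the integral in \eqref{osg} with $\Phi=\Phi_Y$ is finite. For $K\in[2^{n-1},2^n]$ we have $K/\Phi_Y(K)\ge2^{n-1}/\Phi_n$. Hence $\sum_n\Psi(\ep2^{n-1}/\Phi_n)<\infty$. Put
\[
\si_n=\max\big\{\ep2^{n-1}/\Phi_n,\ 12(3+C_1)2^{-n}\big\},\qquad \de_n=\Psi(\si_n).
\]
By \eqref{Psi}, $\sum_n\de_n<\infty$. Choose $n_0$ so large that $2^{n_0}\ge C_1$ and $t_*=\sum_{n>n_0}\de_n<T_1$. Put $t_{n_0}=0$ and $t_n=t_{n-1}+\de_n$ for $n>n_0$.

For $n\ge n_0$ choose $l_n\in(0,\de_{n+1})$ with $w(l_n)\le2^{-n}$. Let $V(t)=V_n$ on $[t_n,t_{n+1}-l_n]$, and let $V$ interpolate linearly between $V_n$ and $V_{n+1}$ on the layer $[t_{n+1}-l_n,t_{n+1}]$. Then $V$ is continuous on $[0,t_*)$, and $|V(t)|\le C_12^{n+1}$ on $[t_n,t_{n+1}]$. Let $\bar g$ be the solution of \eqref{lin} on $[0,t_*)$ with this drift and $F=0$. It is nonnegative by \eqref{FK}.

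{\it Step 2: growth of the mass.} We claim that
\begin{equation}
\label{mass}
\int_M\bar g(t)\,dv\ge c\,2^n\quad\text{for }t\in[t_n,t_{n+1}],\ n>n_0,
\end{equation}
with $c$ independent of $n$. Fix such a $t$ and let $q(s)=V((t-S_s)_+)$. The process $X_s=\int_MP^q_{0,s}Y\,dv$ is nonnegative, continuous and adapted. Since $\de_n\le t<T_1$, formula \eqref{FK} and Theorem \ref{thsub}(iii) give
\begin{equation}
\label{jump}
\int_M\bar g(t)\,dv=\E X_{\tau_t}\ge\bar\nu\,\E\int_0^{\tau_{\de_n}}X_s\,ds .
\end{equation}

For $s<\tau_{\de_n}$ the point $t-S_s$ lies in $[t_{n-1},t_{n+1}]$. For $j=n-1,n$, let $I_j$ be the set of those $s<\tau_{\de_n}$ for which $t-S_s\in[t_j,t_{j+1}-l_j]$. Since $S$ is monotone, $I_{n-1}$ and $I_n$ are disjoint intervals, possibly empty. The rest of the time is spent in two layers. By Theorem \ref{thsub}(ii),
\[
\E\big(|I_{n-1}|+|I_n|\big)\ge\si_n/2-3w(l_{n-1})-3w(l_n)\ge\si_n/2-9\cdot2^{-n}.
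\]
If $s_j$ is the left end of $I_j$, then $P^q_{0,s}=P^q_{0,s_j}\exp\{(s-s_j)A_{V_j}\}$ for $s\in I_j$. The first factor preserves positivity and constants. So \eqref{trap} gives
\[
\int_{I_j}P^q_{0,s}Y\,ds\ge c_1\Phi_j\big(|I_j|-C_12^{-j}\big)_+\ge c_1\Phi_{n-1}\big(|I_j|-C_12^{-j}\big).
\]
Inserting this in \eqref{jump} and using the definition of $\si_n$, we find
\[
\int_M\bar g(t)\,dv\ge c\,\Phi_{n-1}\big(\si_n/2-3(3+C_1)2^{-n}\big)\ge\frac c4\,\Phi_{n-1}\si_n\ge\frac{c\,\ep}{8}\,\frac{\Phi_{n-1}}{\Phi_n}\,2^n .
\]
By \eqref{doub}, this proves \eqref{mass}.

{\it Step 3: the nonlinear equation.} Let $y(t)=1+\int_M\bar g(t)\,dv$. This function is continuous on $[0,t_*)$, and $y\ge1$. By \eqref{mass}, $y(t)\to\infty$ as $t\uparrow t_*$, and $|V(t)|\le Cy(t)$. With $\chi(r)=\min(1,(2r-1)_+)$ define
\[
h(t,x,g)=\chi\Big(\frac{1+\int_Mg\,dv}{y(t)}\Big)V(t,x)\quad\text{for }t<t_*,
\]
and $h=0$ for $t\ge t_*$. Its Lipschitz constant in $g$ is at most $2C$. For $g$ in a bounded set, $h$ vanishes for all $t$ close to $t_*$. Hence $h$ is continuous.

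Since $h(t,x,\bar g(t))=V(t,x)$, the curve $\bar g$ solves \eqref{MV}. If $g$ is another solution on $[0,T]$, $T<t_*$, then $g-\bar g=\GC F$, where $\|F(t)\|_{L_1}\le K\|g(t)-\bar g(t)\|_{W_1}$ with some $K$. So $g=\bar g$ by Theorem \ref{thlin}(ii).
\end{proof}

\section{Fractional forward-backward systems on manifolds}
\label{secman}

We return to system \eqref{sys}. Its mild solutions are sought with
\[
g\in C([0,T],W_1(M)),\qquad f\in C([0,T],C^1(M)).
\]
We write $\|g\|_T=\sup_{t\le T}\|g(t)\|_{L_1}$.

Conditions (M):

(i) $U$ is a compact subset of a Euclidean space. The mappings
\[
u(t,x,p)\in U,\qquad h(t,x,g,u)\in T_xM,\qquad H(t,x,p,g(.))\in\R
\]
are jointly continuous in $t\in[0,T]$, $(x,p)\in T^*M$, $u\in U$, $g\in L_1(M)$ and $g(.)\in C([0,T],L_1(M))$.

(ii) $|h(t,x,g,u)|\le L(1+\|g\|_{L_1})$ with some $L\ge1$. For each $R$ there is $C_R$ such that $|H(t,x,p,g(.))|\le C_R(1+|p|)$ whenever $\|g\|_T\le R$.

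Conditions (ML): condition (M)(i) holds, and
\begin{align*}
|u(t,x,p)-u(t,x,\tilde p)|&\le L_u|p-\tilde p|,\\
|h(t,x,g,u)-h(t,x,\tilde g,\tilde u)|&\le L_h\|g-\tilde g\|_{L_1}+L_{hu}|u-\tilde u|,\\
|H(t,x,p,g(.))-H(t,x,\tilde p,g(.))|&\le L_H|p-\tilde p|,\\
|H(t,x,p,g(.))-H(t,x,p,\tilde g(.))|&\le L_{Hg}(1+|p|)\|g-\tilde g\|_T .
\end{align*}
Conditions (ML) are the hypotheses of Theorem 10.1 of \cite{KT}, where the last inequality is written in the abstract notation and $H$ depends only on the future values of $g$. They imply (M) on every bounded interval.

The following is our main result.

\begin{theorem}
\label{thmain}
Let $M$ be a compact connected Riemannian manifold of dimension $N$ without boundary, let $S$ be as in Section \ref{secsub}, and let $Y\in W_1(M)$.

(i) Suppose that $\nu=0$ or that $Y$ satisfies \eqref{crit}. Then system \eqref{sys} has a mild solution for every $T>0$, every $Z\in C^1(M)$ and all coefficients satisfying (M).

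(ii) Suppose that $\nu\ne0$, $Y\ge0$ and \eqref{crit} fails. Then for every $T_1>0$ there is a field $h$, independent of $u$ and satisfying the requirements of (ML), such that \eqref{sys} has no mild solution for any $T\ge T_1$, whatever $u$, $H$ and $Z$ are.

(iii) Condition \eqref{crit} holds if $Y\in L_N(M)$. For $N\ge3$ it fails for some nonnegative $Y\in W_1(M)$ belonging to all $L_p(M)$ with $p<N$. Consequently, when $\nu\ne0$, system \eqref{sys} is solvable for all $T$, $Y$, $Z$ and all coefficients satisfying (ML) if and only if $N\le2$.
\end{theorem}

\begin{proof}
(i) We apply Theorem \ref{thabs}(b) to the pairs $W_1(M)\subset L_1(M)$ and $C^1(M)\subset C(M)$, with
\[
V(t,g,f)=h(t,.,g,u(t,.,\nabla f)),\qquad H^b(t,f,g(.))=H(t,.,\nabla f,g(.)).
\]
These mappings are continuous in the uniform norms, by (M)(i) and the compactness of $M$. The growth conditions are (M)(ii). By Theorem \ref{thprop}(ii), $C\Phi_Y$ is a majorant of $Y$, and for it \eqref{osg} is equivalent to \eqref{crit}. If $Y=0$, take $\Phi=1$.

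(ii) Take $h$ from Theorem \ref{thblow}. The component $g$ of a solution would coincide on $[0,t_*)$ with the solution of \eqref{MV}. It would then be unbounded in $L_1(M)$, which contradicts its continuity on $[0,T]$.

(iii) If $Y\in L_N(M)$, then H\"older's inequality and the absolute continuity of the integral give
\begin{equation}
\label{LN}
\mu_Y(r)\le Cr^{N-1}\sup_z\|Y\|_{L_N(O(z,r))}=o(r^{N-1}),\qquad r\to0 .
\end{equation}
So \eqref{crit} holds. For $N\le2$ we have $W_1(M)\subset L_N(M)$ by the Sobolev embedding.

Let $N\ge3$, $z\in M$ and $\si\ge0$. Take $Y_\si\ge0$ that is smooth outside $z$ and equals $r^{-1}|\log r|^\si$ near $z$, where $r=d(z,.)$. Then $Y_\si\in W_1(M)\cap L_p(M)$ for all $p<N$. For small $r$, $\mu_{Y_\si}(r)$ is comparable to $r^{N-1}|\log r|^\si$. By \eqref{Psi}, $\Psi(x)\le x\Psi(1)$ for $x\le1$. Hence the integral in \eqref{crit} is finite for $\si>1$. The last assertion now follows from (i) and (ii).
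\end{proof}

\begin{remark}
For the CD derivative, $Y_\si$ satisfies \eqref{crit} if and only if $\si\le\be$. If $\kappa>0$, then $\Psi(x)\sim\kappa x$ as $x\to0$, and the threshold is $\si=1$. Thus for $N\ge3$ the initial function $Y_2$ is harmless for the classical system, but it admits blow-up once any memory term, however small, is added to $d/dt$.
\end{remark}

We turn to uniqueness and stability on long intervals.

\begin{theorem}
\label{thuniq}
Let conditions (ML) hold, and let $L\ge1$ be such that $L_H\le L$,
\[
|h(t,x,g,u)|\le L(1+\|g\|_{L_1}),\qquad |H(t,x,0,g(.))|\le L(1+\|g\|_T).
\]

(i) For each $R$ there is $\ep_0>0$, depending only on $M,L,R$, with the following property. Suppose that
\begin{equation}
\label{small}
(L_h+L_{hu}L_uL_{Hg})\min(1,w(T))\le\ep_0 .
\end{equation}
Let $(g,f)$ and $(\tilde g,\tilde f)$ be mild solutions of \eqref{sys} with data $(Y,Z)$ and $(\tilde Y,\tilde Z)$. Assume that $\|Y\|_{W_1}$, $\|Z\|_{C^1}$, $\|g\|_T$, and the same norms for the second solution, do not exceed $R$. Then
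\[
\|g-\tilde g\|_T+\sup_{t\le T}\|\nabla f(t)-\nabla\tilde f(t)\|_\infty\le C\big(\|Y-\tilde Y\|_{L_1}+\|Z-\tilde Z\|_{C^1}\big),
\]
where $C$ depends only on $M,L,R$ and the constants in (ML).

(ii) Let $Y\in W_1(M)\cap L_N(M)$ and $Z\in C^1(M)$. There is $\ep_0>0$, depending only on $M,L,Y,Z$, such that \eqref{sys} has exactly one mild solution whenever \eqref{small} holds. In particular, the condition $L_h+L_{hu}L_uL_{Hg}\le\ep_0$ suffices for all $T$ and all $S$.
\end{theorem}

\begin{proof}
(i) In this proof $C$ and $c$ depend only on $M,L,R$. We begin with a gradient estimate. Let $\zeta=\EC\zeta_0+\GC(F_0+F)$ in the pair $C^1(M)\subset C(M)$, where $F_0,F$ are continuous and $|F_0|\le L|\nabla\zeta|$ pointwise. For $\de>0$ the field $V=F_0\nabla\zeta/(|\nabla\zeta|^2+\de^2)$ is continuous, $|V|\le L$, and $|F_0-(V,\nabla\zeta)|\le L\de$. We apply \eqref{FK} with this drift, use Theorem \ref{thprop}(iv), and let $\de\to0$. This gives
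\begin{equation}
\label{grad}
\sup_t\|\nabla\zeta(t)\|_\infty\le C\big(\|\zeta_0\|_{C^1}+\sup_t\|F(t)\|_\infty\big).
\end{equation}

Put $d_g=\|g-\tilde g\|_T$ and $d_f=\sup_t\|\nabla f(t)-\nabla\tilde f(t)\|_\infty$. After time reversal, \eqref{grad} applies to $\tilde f$ with $F=H(t,x,0,\tilde g(.))$, and gives $|\nabla\tilde f|\le C$. It also applies to $f-\tilde f$ with $F=H(t,x,\nabla\tilde f,g(.))-H(t,x,\nabla\tilde f,\tilde g(.))$, and gives
\begin{equation}
\label{df}
d_f\le C\big(\|Z-\tilde Z\|_{C^1}+L_{Hg}d_g\big).
\end{equation}

Let $V$ and $\tilde V$ now denote the drifts in the two forward equations. They are bounded by $L(1+R)$, and $|V-\tilde V|\le L_hd_g+L_{hu}L_ud_f$. By \eqref{FK} and Theorem \ref{thprop}(iv), $\|\nabla\tilde g(t)\|_{L_1}\le C\,\E e^{-c\tau_t}$. The Markov property at time $s$ and Theorem \ref{thsub}(ii) then give
\[
\E\int_0^{\tau_t}\|\nabla\tilde g(t-S_s)\|_{L_1}ds\le C\,\E\int_0^{\tau_t}e^{-c(\tau_t-s)}ds\le C\min(1,w(T)).
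\]
The difference $g-\tilde g$ solves \eqref{lin} with the drift $V$ and the source $(V-\tilde V,\nabla\tilde g)$. Using \eqref{FK} and Theorem \ref{thprop}(iv) once more, we get
\[
d_g\le C\|Y-\tilde Y\|_{L_1}+C\min(1,w(T))\,(L_hd_g+L_{hu}L_ud_f).
\]
Insert \eqref{df}. If $\ep_0$ is small enough, then by \eqref{small} the coefficient of $d_g$ on the right is at most $1/2$. This proves (i).

(ii) A solution exists by Theorem \ref{thmain}. By \eqref{LN} and \eqref{equiv}, $Y$ has a majorant $\Phi(K)=o(K)$. Hence Theorem \ref{thapriori}(i) bounds $\|g\|_T$, for every solution, by a constant depending only on $M,L,Y$. So part (i) applies with $R$ depending only on $M,L,Y,Z$. It shows that two solutions have the same $g$ and the same $\nabla f$. By the mild form of the backward equation, they have the same $f$.
\end{proof}

\begin{remark}
The short-time result of \cite{KT} on manifolds is recovered for every $Y\in W_1(M)$. Step 1 of the proof of Theorem \ref{thapriori} gives an a priori bound for small $T$ without using \eqref{osg}. Existence follows as in Theorem \ref{thabs}, and \eqref{small} holds for small $T$ because $w(T)\to0$.
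\end{remark}

\begin{remark}
\label{remnonun}
Conditions (ML) alone do not give uniqueness, for any prescribed $M$, $S$ and $T$, even with smooth data. Let $\De\psi=-\la\psi$ with $\la>0$ and $\psi\ne0$. Take
\[
Y=\psi,\quad Z=0,\quad u=\min(1,|p|),\quad h=u\nabla\psi,\quad H=\Theta(g(T))\psi(x).
\]
Replace $\Theta$ by a constant $j\in\{0,1\}$. The system then decouples, and we denote its solution by $(g^j,f^j)$. With $e_\la(t)=\E e^{-\la\tau_t}$ we have
\[
f^j(t)=j\la^{-1}(1-e_\la(T-t))\psi,\qquad g^0(t)=e_\la(t)\psi .
\]
The difference $g^1-g^0$ solves \eqref{lin} with zero initial value and the source $\min(1,|\nabla f^1|)\,e_\la(t)|\nabla\psi|^2$. This source is nonnegative, and it is nonzero for every $t<T$. So $g^1(T)\ne g^0(T)$ by \eqref{FK}, positivity and \eqref{short}. Both pairs solve \eqref{sys} for the Lipschitz function
\[
\Theta(g)=\|g-g^0(T)\|_{L_1}\big/\|g^1(T)-g^0(T)\|_{L_1}.
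\]
\end{remark}

\end{document}
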